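\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1)}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Maps That Preserve Subspace Affinities Are Nearly Linear on Average:\\ A Converse to the Subspace Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

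\begin{abstract}
Random linear projections nearly preserve the affinity and the distance between two subspaces. This is the Restricted Isometry Property (RIP) for subspaces. We prove a converse. Let $f$ be any measurable map from $d$-dimensional subspaces of $\R^N$ to $k$-dimensional subspaces of $\R^n$. Suppose that the mean normalized squared affinity of the images is at most $\varepsilon$ for independent uniform subspaces, and at least $1/2-\varepsilon$ for half-correlated ones. Then $f$ is within normalized mean squared distance $O(\varepsilon)$ of a map $\X\mapsto\Phi_1\X+\dots+\Phi_m\X$ given by matrices, and $|k-md|=O(\varepsilon k)$. The constants are absolute and the rate is optimal. When independent subspaces have nearly orthogonal images, we also find the sharp threshold above which preserved affinity forces a correlation with such a map. As an application, Wigner's theorem is stable in mean square on real and complex Grassmann manifolds with $N\ge3d$, with a modulus independent of all dimensions.
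\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss (JL) Lemma \cite{JL} and the RIP for sparse signals \cite{CT} show that a random matrix can shorten vectors while keeping their distances. In subspace clustering, the objects to be kept apart are subspaces. Li and Gu \cite{LG} extended the RIP to this setting. For two given subspaces $\X,\Y\subset\R^N$ of small dimension, they showed that
\begin{equation}\label{rip}
(1-\varepsilon)D^2(\X,\Y)\le D^2(f(\X),f(\Y))\le(1+\varepsilon)D^2(\X,\Y)
\end{equation}
holds with high probability when $f(\X)=\Phi\X$ for a Gaussian matrix $\Phi$ with enough rows. Here $D$ is the projection $F$-norm distance.

\subsection{Motivation}

Later work asked which property of a matrix is responsible for \eqref{rip} \cite{XLG}. A more basic question is why the map should come from a matrix at all. A rule for compressing subspaces might be learned, discontinuous, or defined on projection matrices. It need not act on vectors. Which rules satisfy the RIP?

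For exact preservation of all distances, the theorems of Wigner, Moln\'ar and Geh\'er give the answer: such maps essentially come from isometries. These theorems cannot describe compression. As noted in \cite{LG}, a matrix with a kernel destroys some subspaces. A converse to the subspace RIP must therefore tolerate errors, must use only typical pairs, and must have constants that do not grow with the dimensions.

\subsection{Main Contribution}

We show that two averages suffice. Let $\Gr(d,N)$ be the set of $d$-dimensional subspaces of $\R^N$. Let $a_f(\rho)$ be the mean normalized squared affinity between the images of two $\rho$-correlated random subspaces (Definition \ref{def-profile}). For the identity map, $a_f(\rho)$ is within $3d/N$ of $\rho$. Throughout, $C$ and $c$ are positive absolute constants whose values may change.

\begin{thm}\label{thm-main}
Let $f:\Gr(d,N)\to\Gr(k,n)$ be measurable, and suppose that
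$$a_f(0)\le\varepsilon,\qquad a_f(1/2)\ge1/2-\varepsilon .$$
Then there are an integer $m\ge0$ with $|k-md|\le C\varepsilon k$ and matrices $\Phi_1,\dots,\Phi_m\in\R^{n\times N}$ such that, for uniformly distributed $\X$,
$$\E\,D^2\big(f(\X),\ \Phi_1\X+\dots+\Phi_m\X\big)\le C\varepsilon k .$$
If $k=d$, one may take $m=1$.
\end{thm}

Section \ref{sec-results} deduces the converse of the subspace RIP. It then treats maps that preserve only part of the affinity, and gives the application to Wigner's theorem.

\subsection{Related Works}

\subsubsection{RIP for subspaces \cite{LLG,XLG,JLG}}

Li, Liu and Gu \cite{LLG} obtained an exponentially small failure probability in \eqref{rip}. Xu, Li and Gu \cite{XLG} showed that it suffices for the matrix to be nearly isometric on $\X+\Y$. Jiao, Li and Gu \cite{JLG} controlled each principal angle. These are sufficient conditions for maps already assumed to be linear. For finite sets of vectors, the JL dimension is optimal even among nonlinear maps \cite{LN,Jain}, but those results do not describe the maps.

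\subsubsection{Wigner's theorem and its stability \cite{Mol,Geh,CW}}

Wigner's theorem \cite{Bar} says that a map of lines preserving affinities is induced by a linear or conjugate-linear isometry. Moln\'ar \cite{Mol} extended it to maps of subspaces preserving all principal angles, and Geh\'er \cite{Geh} to maps preserving only the affinity. Further symmetries occur when $N=2d$.

For complex lines, Cuesta and Wolf \cite{CW} proved a uniform approximation bound that depends on the dimension, and Cuesta \cite{Cue} improved it. Cuesta and Wolf also showed that no uniform bound can be independent of the dimension. Looi \cite{Looi} recently proved dimension-free stability for surjective maps of the whole positive cone, and showed that it fails on state spaces. Theorem \ref{thm-wigner} gives a dimension-free bound on Grassmann manifolds by measuring the error in mean square.

\subsubsection{Linearity testing \cite{BLR,BCHKS,FKN}}

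Theorem \ref{thm-main} is a counterpart for subspaces of the Blum--Luby--Rubinfeld test \cite{BLR}, and Theorem \ref{thm-weak} parallels its Fourier analysis in \cite{BCHKS}. From Friedgut, Kalai and Naor \cite{FKN} we take the idea of expanding $F^2=F$ for a function of nearly lowest degree. Here that only begins the argument: low degree means linear dependence on the projection matrix, whereas we need a linear map of vectors. We extract one from the spectrum of a version of Choi's matrix \cite{Choi}. Lemma \ref{lem-chaos} is an elementary instance of the principle that matrix chaos is controlled by flattenings of its coefficients \cite{HP}.

\section{Problem Formulation}

\subsection{Affinity and distance}

Let $P_\X$ be the orthogonal projection onto $\X$. As in \cite{LG},
$$\aff^2(\X,\Y)=\tr(P_\X P_\Y),\qquad
D^2(\X,\Y)=\tfrac12\|P_\X-P_\Y\|_F^2=\frac{\dim\X+\dim\Y}2-\aff^2(\X,\Y).$$
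The squared affinity is the sum of the squared cosines of the principal angles.

\subsection{Correlated subspaces}

\begin{defi}\label{def-profile}
Let $G,G'$ be independent $N\times d$ matrices with independent standard Gaussian entries, and let $0\le\rho\le1$. The column spaces $\X$ of $G$ and $\Y$ of $\sqrt\rho\,G+\sqrt{1-\rho}\,G'$ are called \emph{$\rho$-correlated}. The \emph{profile} of a measurable map $f:\Gr(d,N)\to\Gr(k,n)$ is
$$a_f(\rho)=k^{-1}\,\E\aff^2(f(\X),f(\Y)).$$
\end{defi}

\begin{lem}\label{lem-profile}
We have $a_f(\rho)=\sum_{j\ge0}w_j\rho^j$, where $w_j\ge0$ and $\sum_jw_j=1$. For the identity map, $w_0=d/N$ and $w_1\ge1-3d/N$.
\end{lem}
\begin{proof} See Appendix \ref{app-profile}. \end{proof}

Since $a_f(1/2)\le w_0+w_1/2+(1-w_0-w_1)/4$, it follows that
\begin{equation}\label{defect}
1-w_1\le3a_f(0)+4\big(1/2-a_f(1/2)\big).
\end{equation}

\subsection{Approximate symmetries}

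\begin{defi}
Let $\mathbb F$ be $\R$ or $\mathbb C$, and let $n\ge N$. A measurable map $f$ from $d$-dimensional subspaces of $\mathbb F^N$ to those of $\mathbb F^n$ is an \emph{$\varepsilon$-symmetry} if
$$|\aff^2(f(\X),f(\Y))-\aff^2(\X,\Y)|\le\varepsilon d\quad\text{for all }\X,\Y.$$
Put $\err(f)=\min_Ud^{-1}\E D^2(f(\X),U\X)$. Here $\X$ is uniform, and $U$ ranges over the linear and conjugate-linear isometries $\mathbb F^N\to\mathbb F^n$.
\end{defi}

The condition $n\ge N$ can always be met by adding zero coordinates.

\section{Main Results}\label{sec-results}

\subsection{The converse of the subspace RIP}

\begin{cor}\label{cor-rip}
Let $f:\Gr(d,N)\to\Gr(d,n)$ be a jointly measurable random map. Suppose that each fixed pair satisfies \eqref{rip} with probability at least $1-\delta$. Then for every $t>1$, with probability at least $1-1/t$ there is a matrix $\Phi$ such that
$$\E_\X D^2(f(\X),\Phi\X)\le Ct\,(\varepsilon+\delta+d/N)\,d .$$
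If $n\le N/2$, the term $d/N$ may be omitted.
\end{cor}
\begin{proof} See Section \ref{pf-main}. \end{proof}

\begin{rem}
1) The matrix need not be close to an isometry. Keeping the first $n$ coordinates satisfies the hypotheses of Theorem \ref{thm-main} with $\varepsilon=3d/n$.
2) Those hypotheses can be estimated from $O(\varepsilon^{-2})$ evaluations of $f$, whatever the dimensions.
3) The possible dimensions are quantized. For small $\varepsilon$, no map satisfies the hypotheses with $k=d/2$ or $k=3d/2$, however large $n$ is.
\end{rem}

\subsection{A sharp threshold for partial linearity}

\begin{thm}\label{thm-weak}
Let $f:\Gr(d,N)\to\Gr(k,n)$ be measurable, and let $\rho,\mu,\delta\in(0,1)$. Suppose that
$$a_f(0)\le\mu,\qquad a_f(\rho)\ge\rho^2+\delta\rho(1-\rho)+\mu .$$
Then, with $m=\lceil k/d\rceil$, there are matrices $\Phi_1,\dots,\Phi_m$ such that
$$\E\aff^2\big(f(\X),\ \Phi_1\X+\dots+\Phi_m\X\big)\ge(\delta-12\mu^{1/10})\,k .$$
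\end{thm}
\begin{proof} See Section \ref{pf-weak}. \end{proof}

\begin{rem}
As $\mu\to0$, any fixed excess of the profile over $\rho^2$ forces a linear component. Section \ref{sec-sharp} shows that $\rho^2$ cannot be lowered, for any $d$ and $k$.
\end{rem}

\subsection{Dimension-free stability of Wigner's theorem}

\begin{thm}\label{thm-wigner}
Let $n\ge N\ge3d$ and $0\le\varepsilon\le1$. Every real or complex $\varepsilon$-symmetry satisfies
$$\err(f)\le C\min\{\varepsilon+d/N,\ \varepsilon^c\}.$$
\end{thm}
\begin{proof} See Section \ref{pf-wigner}. \end{proof}

\begin{rem}
Neither continuity nor surjectivity is assumed. For $N\ge d/\varepsilon$ the error is $O(\varepsilon)$. By \cite{CW}, the mean in $\err(f)$ cannot be replaced by a supremum.
\end{rem}

\section{Proofs of the Main Results}

We write $\|\cdot\|$ for the operator norm. For matrix-valued functions of $G=(g_{ai})$, put $\ip UV=\E\tr(U^\top V)$ and $\|U\|_2^2=\ip UU$. On constant matrices this is the Frobenius inner product. The word \emph{degree} refers to the orthogonal Hermite expansion \cite{Jan}, and $g$ is the first column of $G$.

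A block matrix $K=(K_{ab})_{a,b\le N}$ with $n\times n$ blocks acts on $T=[t_1,\dots,t_N]\in\R^{n\times N}$: column $a$ of $KT$ is $\sum_bK_{ab}t_b$. Define the partial transpose and the partial trace by
$$(K^\Gamma)_{ab}=K_{ba},\qquad \Tr K=\sum_aK_{aa}\in\R^{n\times n}.$$
The operation $\Gamma$ preserves Frobenius inner products, and $\Tr(K^\Gamma)^2=\Tr K^2$. The operator $\Pi_T:U\mapsto\ip TU T$ has blocks $t_at_b^\top$, so $\Tr\Pi_T=TT^\top$. Moreover, $\ip T{\Pi_U^\Gamma T}=\tr\big((T^\top U)^2\big)$ has absolute value at most $\|T^\top U\|_F^2$. Summing such terms gives
\begin{equation}\label{pt}
|\ip T{K^\Gamma T}|\le\tr\big(T^\top(\Tr K)T\big)\qquad\text{whenever }K\succeq0 .
\end{equation}

Call $J$ a \emph{kernel} if $J=J^\top=J^\Gamma$. For a kernel, set
$$S[J]=\frac12\sum_{i=1}^d\sum_{a,b=1}^NJ_{ab}\,(g_{ai}g_{bi}-\delta_{ab}).$$
The following three lemmas are proved in Appendix \ref{app-tools}.

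\begin{lem}\label{lem-chaos}
Let $J,L$ be kernels. Then $\E S[J]S[L]=\frac d2\Tr(JL)$, the degree-two part of $S[J]^2$ is $S[J^2+(J^2)^\Gamma]$, and
$$\big\|S[J]S[L]\big\|_2^2\le\big(7\|\E S[J]^2\|+4\|J\|^2\big)\,\|S[L]\|_2^2 .$$
\end{lem}

\begin{lem}\label{lem-spec}
Let $0\preceq F(G)\preceq I$ be invariant under permutations and sign changes of the columns of $G$. Put $A=\E F$ and define $JT=\E[FTgg^\top]-AT$. Then $J$ is a kernel, $S[J]$ is the degree-two part of $F$, $\|J\|\le1$, and
\begin{equation}\label{form}
\ip T{JT}=d^{-1}\ip F{TGG^\top T^\top}-\tr(T^\top AT)\ \ge\ -\tr(T^\top AT).
\end{equation}
If $(T_j)$ is an orthonormal eigenbasis of $J$ with eigenvalues $\lambda_j$, then
\begin{equation}\label{spread}
\Tr J^2=\sum_j\lambda_j^2\,T_jT_j^\top\preceq\frac2dA .
\end{equation}
\end{lem}

\begin{lem}\label{lem-frame}
Given $T_1,\dots,T_m\in\R^{n\times N}$, put $Z=[T_1G,\dots,T_mG]$, $\Pi=\sum_j\Pi_{T_j}$ and $B=\Tr\Pi$. Then
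$$ZZ^\top=dB+S[\Pi+\Pi^\Gamma],\qquad\|Z^\top Z-\E Z^\top Z\|_2^2\le d(d+1)\|B\|_F^2 .$$
If the $T_j$ are orthonormal, then $\E Z^\top Z=I$. In that case both $\|P_Z-ZZ^\top\|_2^2$ and $md-\E\rank Z$ are at most $d(d+1)\|B\|_F^2$, where $P_Z$ projects onto the column space of $Z$.
\end{lem}

Note that the column space of $Z$ is $T_1\X+\dots+T_m\X$.

\subsection{Proof of Theorem \ref{thm-main} and Corollary \ref{cor-rip}}\label{pf-main}

Let $F(G)=P_{f(\X)}$ and use the notation of Lemma \ref{lem-spec}. Write $F=A+S+R$, where $S=S[J]$ and $R$ has only degrees four and higher. Put $\eta=1-w_1$. By Appendix \ref{app-profile},
$$\|A\|_F^2+\|R\|_2^2=\eta k .$$
Since $\eta\le7\varepsilon$ by \eqref{defect}, it suffices to prove the conclusions with $\eta$ in place of $\varepsilon$. We first turn $F^2=F$ into an equation for $J$. That equation makes $J^2$ nearly a projection, whose range supplies the matrices.

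\step1 Put $H=F-A=S+R$, so $\|H\|\le1$ everywhere. From $F^2=F$ and $H^2=S^2+SR+RH$ we get
$$S-S^2=AH+HA+SR+RH+(A^2-A-R).$$
By Lemma \ref{lem-chaos}, the degree-two part of the left side is $V=S[L]$, where
$$L=J-J^2-(J^2)^\Gamma .$$
Take the inner product with $V$. The term in parentheses contributes nothing, and $\ip V{SR}=\ip{SV}R$. By \eqref{spread}, $\E S^2\preceq A\preceq I$, so Lemma \ref{lem-chaos} gives $\|SV\|_2\le4\|V\|_2$. Hence $\|V\|_2\le2\|A\|_F+5\|R\|_2$. As $\|V\|_2^2=\frac d2\|L\|_F^2$,
\begin{equation}\label{eqn}
\|L\|_F^2\le C\eta k/d .
\end{equation}

\step2 Let $W=\Tr J^2$. By the definition of $L$ and \eqref{pt},
$$|\lambda_j-\lambda_j^2|\le\tr(T_j^\top WT_j)+|\ip{T_j}{LT_j}| .$$
Square, multiply by $\lambda_j^2\le1$, and sum. Using $\tr(T_j^\top WT_j)\le\|W\|$, \eqref{spread} and \eqref{eqn},
$$\sum_j\lambda_j^4(1-\lambda_j)^2\le2\|W\|\,\|W\|_F^2+2\|L\|_F^2\le C\eta k/d .$$
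Let $T_1,\dots,T_m$ be the eigenvectors with $\lambda_j>1/2$, and define $\Pi,B,Z$ from them as in Lemma \ref{lem-frame}. On $[-1,1]$ we have $|\lambda^2-\mathbf 1_{\lambda>1/2}|\le6\lambda^2(1-\lambda)$. Thus $\|J^2-\Pi\|_F^2\le C\eta k/d$, and \eqref{eqn} gives
\begin{equation}\label{close}
\|J-\Pi-\Pi^\Gamma\|_F^2\le C\eta k/d .
\end{equation}

\step3 By \eqref{spread}, $dB\preceq8A$. Therefore
\begin{equation}\label{small}
d^2\|B\|_F^2+d\tr(AB)\le C\eta k .
\end{equation}
Compare $F$ with $ZZ^\top$ degree by degree. Lemma \ref{lem-frame}, \eqref{close} and \eqref{small} yield
\begin{equation}\label{FY}
\|F-ZZ^\top\|_2^2=\|A-dB\|_F^2+\tfrac d2\|J-\Pi-\Pi^\Gamma\|_F^2+\|R\|_2^2\le C\eta k .
\end{equation}
Lemma \ref{lem-frame} now gives $\|F-P_Z\|_2^2\le C\eta k$. This is the distance bound, with $\Phi_j=T_j$.

Two orthogonal projections satisfy $|\rank P-\rank P'|\le\|P-P'\|_F^2$. Hence $|k-\E\rank Z|\le C\eta k$, and Lemma \ref{lem-frame} gives $|k-md|\le C\eta k$. Suppose $k=d$. If $C\eta<1$, then $m=1$. Otherwise any single matrix works, since $D^2\le d$. This proves Theorem \ref{thm-main}.

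\medskip
In Corollary \ref{cor-rip}, the expected change in $\aff^2$ is at most $(\varepsilon+\delta)d$ for each pair. Averaging \eqref{defect} over $f$ and using Lemma \ref{lem-profile} gives $\E\eta\le7(\varepsilon+\delta)+9d/N$. Now apply Markov's inequality and the bound just proved.

If $n\le N/2$, then $a_f(0)=\|A\|_F^2/d\ge d/n\ge2d/N$, while $\E a_f(0)\le d/N+\varepsilon+\delta$. So $d/N\le\varepsilon+\delta$. \qed

\subsection{Proof of Theorem \ref{thm-weak}}\label{pf-weak}

Since $a_f(\rho)\le\mu+\rho w_1+\rho^2(1-w_1)$, we have $w_1\ge\delta$. The higher degrees are no longer small, so we replace \eqref{eqn} by a fourth-moment estimate. Put $\theta=\mu^{1/5}$.

\step1 Let $F_0=P_{f(\X)}$ and $A_0=\E F_0$, so $\|A_0\|_F^2\le\theta^5k$. Let $Q$ project onto the eigenvectors of $A_0$ with eigenvalue at most $\theta^2$. Apply Lemma \ref{lem-spec} to $F=QF_0Q$. Its mean satisfies $\|A\|\le\theta^2$, $\|A\|_F^2\le\theta^5k$ and $\tr A\le k$. Also,
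$$\|F_0-F\|_2^2\le2\tr\big((I-Q)A_0\big)\le2\theta^3k .$$
The map $M\mapsto QMQ$ is an orthogonal projection on matrices and preserves degrees. Hence $\|S[J]\|_2^2\ge(\delta-2\theta^3)k$.

\step2 Put $K=\sum_{\lambda_j>\theta}\lambda_j\Pi_{T_j}$, $J'=J-K-K^\Gamma$ and $S'=S[J']$. By \eqref{form}, $\|J-K\|\le\theta$. By \eqref{pt} and \eqref{spread}, $\|K^\Gamma\|\le\|\Tr K\|\le2\theta$. Thus $\|J'\|\le3\theta$. In addition,
$$\E S'^2\preceq d\big(\Tr(J-K)^2+\Tr(K^\Gamma)^2\big)=d\Tr J^2\preceq2A .$$
Lemma \ref{lem-chaos} gives $\E\tr S'^4\le(14\theta^2+36\theta^2)\,2k$. Since $\tr F^{4/3}\le k$, H\"older's inequality gives $\ip F{S'}\le4\sqrt\theta\,k$. On the other hand,
$$\ip F{S'}=\tfrac d2\ip J{J'}=\|S[J]\|_2^2-d\|K\|_F^2 .$$
We conclude that
\begin{equation}\label{mass}
d\sum_{\lambda_j>\theta}\lambda_j^2\ge(\delta-6\sqrt\theta)\,k .
\end{equation}

\step3 Take any set $\mathcal I$ of indices with $\lambda_j>\theta$, and form $Z$ from these $T_j$. By \eqref{spread} and Lemma \ref{lem-frame},
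$$\|P_Z-ZZ^\top\|_2^2\le8\theta^{-4}\|A\|_F^2\le8\theta k .$$
Each such $T_j$ satisfies $QT_j=T_j$. So \eqref{form} gives $\ip{F_0}{ZZ^\top}=\ip F{ZZ^\top}\ge d\sum_{\mathcal I}\lambda_j$. By Cauchy--Schwarz,
\begin{equation}\label{corr}
\ip{F_0}{P_Z}\ge d\sum_{j\in\mathcal I}\lambda_j-3\sqrt\theta\,k .
\end{equation}
The left side is at most $k$, so $\sum_{\lambda_j>\theta}\lambda_j\le m+3\sqrt\theta\,k/d$.

List the eigenvalues above $\theta$ in decreasing order, followed by zeros. For $j\le m$ we have $\lambda_j^2\le\lambda_j-\lambda_m(1-\lambda_j)$, and for $j>m$ we have $\lambda_j^2\le\lambda_m\lambda_j$. Summing over this list,
$$\sum_j\lambda_j^2\le\sum_{j\le m}\lambda_j+\lambda_m\Big(\sum_j\lambda_j-m\Big)\le\sum_{j\le m}\lambda_j+3\sqrt\theta\,k/d .$$
Let $\Phi_1,\dots,\Phi_m$ be the corresponding eigenvectors, padded with zero matrices if necessary. Then \eqref{mass} and \eqref{corr} give $\ip{F_0}{P_Z}\ge(\delta-12\sqrt\theta)k$. \qed

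\subsection{Proof of Theorem \ref{thm-wigner}}\label{pf-wigner}

Steps 1 to 3 prove $\err(f)\le C\xi$, where $\xi=\varepsilon+d/N$. We may assume that $\xi$ is below a small constant. Step 4 removes the term $d/N$.

\step1 Let $b=\dim_\R\mathbb F$, and regard $\mathbb F^N$ and $\mathbb F^n$ as real spaces. Take $G$ of size $bN\times d$, and let $\X$ be the $\mathbb F$-span of its columns. Let $F(G)$ be the real projection onto $f(\X)$, of rank $k=bd$. Lemma \ref{lem-profile} holds in this setting too (Appendix \ref{app-profile}). The profile of $F$ is within $\varepsilon$ of that of the identity, so Section \ref{pf-main} applies with $\eta\le C\xi$. It gives $m=b$.

In the real case put $T=T_1$. In the complex case, $F$ commutes with multiplication by $i$, and $F(iG)=F(G)$. Hence $J$ commutes with $T\mapsto iT$ and with $T\mapsto Ti$. Choose a unit eigenvector $T$ of the involution $T\mapsto-iTi$ in the range of $\Pi$. It is linear or conjugate-linear. We may take $T_1=T$ and $T_2=iT$, which have the same eigenvalue.

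Call this eigenvalue $\lambda$ in either case. We have $\|ZZ^\top\|_2^2\ge k$ and $\ip F{ZZ^\top}=k\lambda+d\tr(AB)$. So \eqref{small} and \eqref{FY} give
\begin{equation}\label{lam}
\lambda\ge1-C\xi .
\end{equation}

\step2 We show that the singular values of $T$ are nearly equal. Let $s_1/b\ge\dots\ge s_N/b$ be the eigenvalues of the $\mathbb F$-linear operator $T^\top T$, so $\sum_as_a=1$. Put $r=\lfloor N/2\rfloor$. Let $Q$ project onto the $\mathbb F$-span of the first $r$ eigenvectors, and let $s=\|TQ\|_F^2=s_1+\dots+s_r$.

Write $T_jQ=sT_j+T_j'$. Then $T_j'$ is orthogonal to $T_j$, and $T_j'T_j'^\top\preceq T_jT_j^\top$. By \eqref{form},
$$\ip{T_jQ}{J(T_jQ)}\ge s^2\lambda-\tr(T_j^\top AT_j).$$
Let $Y=\sum_{j\le b}T_jQGG^\top QT_j^\top$. From \eqref{form}, \eqref{small} and \eqref{lam} we get $\ip FY\ge k(s^2-C\xi)$. The matrices $T_jQ$ are orthogonal with squared norm $s$, so Lemma \ref{lem-frame} gives $\|Y\|_2^2\le k(s^2+C\xi)$. Since $Y$ is a function of $QG$,
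\begin{equation}\label{cond}
\big\|\E[F\mid QG]\big\|_2^2\ge2\ip FY-\|Y\|_2^2\ge k(s^2-C\xi).
\end{equation}

The left side equals $\E\tr\big(F(G)F(QG+(I-Q)G')\big)$, where $G'$ is an independent copy. It is therefore within $\varepsilon k$ of its value for the identity map, which we now bound.

For the identity, the degrees other than two carry a fraction at most $3d/N$ of the squared norm. The degree-two part of $P_\X$ is traceless, and is an equivariant linear function of $M=GG^*-\E GG^*$, with $G$ read as a matrix over $\mathbb F$. It is thus a multiple of the traceless part $M^\circ$ of $M$. We have $\E[M\mid QG]=QMQ$, and
$$\frac{\E\|QMQ\|_F^2}{\E\|M^\circ\|_F^2}=\frac{r(r+1)}{(N-1)(N+2)}\quad(\mathbb F=\R),\qquad
\frac{\E\|QMQ\|_F^2}{\E\|M^\circ\|_F^2}=\frac{r^2}{N^2-1}\quad(\mathbb F=\mathbb C).$$
So \eqref{cond} gives $s^2\le(r/N)^2+C\xi$, and hence $s\le r/N+C\xi$.

\step3 The partial sums of $s_a-1/N$ form a concave sequence that vanishes at $0$ and $N$. Their maximum is at most three times their value at $r$. Therefore
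$$\sum_a\big(\sqrt{s_a}-N^{-1/2}\big)^2\le\sum_a|s_a-1/N|\le C\xi .$$
Polar decomposition gives a linear or conjugate-linear isometry $U$ with $\|T-U/\sqrt{bN}\|_F^2\le C\xi$. Given $\X$, the vector $g/|g|$ is uniform on the unit sphere of $\X$ and independent of $|g|$. Thus
$$\frac{\E D^2(f(\X),U\X)}d=\frac{\E|(I-F)Ug|^2}{bN}\le2\E|(I-F)Tg|^2+C\xi\le2(1-\lambda)+C\xi .$$
By \eqref{lam}, $\err(f)\le C(\varepsilon+d/N)$.

\step4 We use two more lemmas, proved in Appendices \ref{app-lines} and \ref{app-reduce}.

\begin{lem}\label{lem-lines}
If $d=1$ and $N\ge3$, then $\err(f)\le CN^C\varepsilon^c$.
\end{lem}

\begin{lem}\label{lem-reduce}
Let $d=t\ell$ with integers $t\ge2$ and $\ell\ge1$, and let $N\ge3d$. Put $\delta=(t^5\varepsilon)^{1/4}$. There is a $C\delta$-symmetry $h$ of $\ell$-dimensional subspaces such that $\err(f)\le C(\delta+\err(h))$.
\end{lem}

We may assume that $\varepsilon$ is small and positive, since $\varepsilon=0$ follows by taking a limit. For $d=1$, the smaller of $C(\varepsilon+1/N)$ and $CN^C\varepsilon^c$ is at most $C\varepsilon^{c'}$ for an absolute $c'>0$. For $2\le d\le\varepsilon^{-1/10}$, Lemma \ref{lem-reduce} with $t=d$ reduces the claim to lines, with $\delta\le\varepsilon^{1/8}$.

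Now let $d>\varepsilon^{-1/10}$. Put $t=\lfloor\varepsilon^{-1/100}\rfloor$ and $\ell=\lfloor d/t\rfloor$, so $d-t\ell\le\varepsilon^{9/100}d$. Define $f_0$ on $t\ell$-dimensional subspaces as follows: enlarge the subspace to dimension $d$, apply $f$, and shrink the image to dimension $t\ell$. All choices are made measurably.

Adding or removing one dimension changes $\aff^2$ by at most one. So $f_0$ is a $C\varepsilon^{9/100}$-symmetry. Comparing $\X$ with a uniform $t\ell$-dimensional subspace of $\X$, the triangle inequality gives $\err(f)\le C(\err(f_0)+\varepsilon^{9/100})$.

Apply Lemma \ref{lem-reduce} to $f_0$, with $\delta\le C\varepsilon^{1/100}$. By Step 3 and $\ell/N\le1/t$, the resulting map has $\err(h)\le C\varepsilon^{1/100}$. This completes the proof. \qed

\section{Verification of Sharpness}\label{sec-sharp}

\subsection{The threshold in Theorem \ref{thm-weak}}

Fix $d$ and $k$, and let $N\ge3d$. View $P_\X$ as a vector in $\R^{N^2}$, and define
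$$q(\X)=\operatorname{span}(P_\X)\otimes\R^k .$$
This map squares the normalized value of $\aff^2$. Lemma \ref{lem-profile} and Jensen's inequality give $a_q(0)\le d/N$ and $a_q(\rho)\ge\rho^2(1-3d/N)^2$.

By rotation invariance, $\E P_{q(\X)}$ has $k$ eigenvalues equal to $d/N$, and its other eigenvalues are at most $2/N^2$. For $m\le k$, all the subspaces $\sum_j\Phi_j\X$ lie in one fixed subspace of dimension at most $kN$. Consequently,
\begin{equation}\label{none}
\E\aff^2\Big(q(\X),\sum_j\Phi_j\X\Big)\le k(d+2)/N .
\end{equation}
As $N\to\infty$, the profile thus reaches $\rho^2$ while every such correlation vanishes.

\subsection{The rate in Theorem \ref{thm-main}}

Let $k=d$. Let $f$ equal $q$ on a set of measure $\varepsilon$ and the identity elsewhere, with values in orthogonal summands. For large $N$, the hypotheses of Theorem \ref{thm-main} hold with $3\varepsilon$. The argument for \eqref{none} shows that every $\Phi$ has $\E D^2(f(\X),\Phi\X)\ge\varepsilon d/2-d(d+2)/N$. So the linear dependence on $\varepsilon$ is optimal.

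\section{Conclusion}

For uniformly distributed subspaces, preserving affinity at two scales forces a map to be nearly linear. When independent subspaces stay nearly orthogonal, a linear component persists down to the sharp threshold $\rho^2$. These are average statements, and they do not constrain a map on an arbitrary finite set. For Wigner's theorem, we have not treated the range $N<3d$ or determined the best exponent $c$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-profile}}\label{app-profile}

The function $F(G)=P_{f(\X)}$ is even, so it has only even degrees. Let $kw_j$ be the squared norm of its part of degree $2j$. Parseval's identity gives $\sum_jw_j=1$, and Mehler's formula \cite{Jan} gives $a_f(\rho)=\sum_jw_j\rho^j$.

For the identity, $\E F=(d/N)I$, so $w_0=d/N$. Apply Lemma \ref{lem-frame} with $T_1=I/\sqrt N$. It shows that $F$ is within squared distance $k(d+1)/N$ of a quadratic polynomial. Hence $\sum_{j\ge2}w_j\le2d/N$. In the complex setting of Section \ref{pf-wigner}, the same bounds follow with $T_1=I/\sqrt{2N}$ and $T_2=iT_1$. \qed

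\subsection{Proofs of Lemmas \ref{lem-chaos}, \ref{lem-spec} and \ref{lem-frame}}\label{app-tools}

\emph{Lemma \ref{lem-chaos}.} Index the entries of $G$ by $\alpha=(a,i)$. Put $J_{\alpha\beta}=J_{ab}\delta_{ii'}$ for $\beta=(b,i')$, and similarly for $L$. The product formula for Wick polynomials \cite{Jan} gives
$$S[J]S[L]=\frac14\sum J_{\alpha\beta}L_{\gamma\nu}\,{:}g_\alpha g_\beta g_\gamma g_\nu{:}
+\sum J_{\alpha\beta}L_{\beta\gamma}\,{:}g_\alpha g_\gamma{:}
+\frac12\sum J_{\alpha\beta}L_{\alpha\beta}.$$
The terms have degrees four, two and zero. This proves the first two claims.

A Wick polynomial of degree $p$ has squared norm at most $p!$ times the sum of the squared norms of its coefficients. So the first term has squared norm at most
$$6\tr\big(\E S[J]^2\,\E S[L]^2\big)\le6\|\E S[J]^2\|\,\|S[L]\|_2^2 .$$
The second has squared norm at most $2d\|JL\|_F^2\le4\|J\|^2\|S[L]\|_2^2$. Call the third term $M$. Then $\|M\|_F^2=\ip{S[J]M}{S[L]}$, and Cauchy--Schwarz gives $\|M\|_F^2\le\|\E S[J]^2\|\,\|S[L]\|_2^2$. Add the three bounds.

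\medskip\noindent
\emph{Lemma \ref{lem-spec}.} The blocks of $J$ are $\E[F(g_{a1}g_{b1}-\delta_{ab})]$, so $J$ is a kernel. Sign changes eliminate the degree-two coefficients involving different columns. Permutations make the remaining coefficients the same for every column. Hence the degree-two part is $S[J]$, and \eqref{form} follows from the definition.

Both $T\mapsto\E[FTgg^\top]$ and $T\mapsto AT$ lie between $0$ and the identity, so $\|J\|\le1$. Finally, Bessel's inequality for $Fv$, $v\in\R^n$, gives $\E S[J]^2\preceq\E F^2\preceq A$. By Lemma \ref{lem-chaos}, this is \eqref{spread}.

\medskip\noindent
\emph{Lemma \ref{lem-frame}.} The formula for $ZZ^\top$ follows by expansion. Let $g_i$ be column $i$ of $G$. The entry $g_i^\top T_j^\top T_{j'}g_{i'}$ of $Z^\top Z$ has mean $\delta_{ii'}\ip{T_j}{T_{j'}}$ and variance at most $(1+\delta_{ii'})\|T_j^\top T_{j'}\|_F^2$. Sum these, using $\sum_{j,j'}\|T_j^\top T_{j'}\|_F^2=\|B\|_F^2$. The last claim follows from
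$$\|Z^\top Z-I\|_F^2=\|ZZ^\top-P_Z\|_F^2+(md-\rank Z),$$
which is read off from the singular values of $Z$. \qed

\subsection{Proof of Lemma \ref{lem-lines}}\label{app-lines}

Write $F(\X)=P_{f(\X)}$. For any $\varepsilon$-symmetry and real coefficients $c_j$, expanding the squared norm shows that
\begin{equation}\label{relation}
\sum_jc_jP_{\X_j}=0\quad\Longrightarrow\quad\Big\|\sum_jc_jF(\X_j)\Big\|_F\le\sqrt{\varepsilon d}\,\sum_j|c_j| .
\end{equation}

For lines we track the errors in the classical coordinate argument \cite{Bar}. Write $\approx$ for an error of at most $CN^C\varepsilon^c$. We may assume that this quantity is small. For a unit vector $x$, let $F(x)$ be the projection onto the image of its line.

The images of the coordinate axes are nearly orthogonal. After a unitary change of the target, $F(e_a)\approx e_ae_a^*$. Then $F(x)_{aa}\approx|x_a|^2$, so $F(x)$ is approximately supported on the coordinates in the support of $x$.

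For $z\in\{1,i\}$, or only $z=1$ over $\R$, consider
$$2F\big((ze_a+e_b)/\sqrt2\big)-F(e_a)-F(e_b).$$
This matrix is approximately supported on the entries $(a,b)$ and $(b,a)$. Call its $(a,b)$ entry $\varphi_{ab}(z)$, and extend $\varphi_{ab}$ real-linearly. By \eqref{relation},
$$F(x)_{ab}\approx\varphi_{ab}(x_a\bar x_b)\qquad(a\ne b).$$
Inner products of these matrices are nearly preserved, so $\varphi_{ab}$ is nearly an isometry of $\mathbb F$. On the unit disc, therefore, either $\varphi_{ab}(z)\approx\omega_{ab}z$ or $\varphi_{ab}(z)\approx\omega_{ab}\bar z$, with $|\omega_{ab}|=1$.

Since $F(x)$ has rank one, $F_{ab}F_{bp}=F_{ap}F_{bb}$. Apply this to vectors with three nonzero entries of equal modulus. For distinct $a,b,p$ and $|z|=|z'|=1$, we obtain
$$\varphi_{ab}(z)\varphi_{bp}(z')\approx\varphi_{ap}(zz').$$
Taking $z=z'=1$ and using Hermitian symmetry gives $\omega_{ab}\approx\omega_{a1}\bar\omega_{b1}$, where $\omega_{11}=1$. Over $\mathbb C$, taking $(z,z')=(i,1)$ and $(1,i)$ shows that either all pairs conjugate or none does. Let $U=\operatorname{diag}(\omega_{a1})$, preceded by conjugation in the first case. Then $F(x)\approx(Ux)(Ux)^*$ for every $x$. \qed

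\subsection{Proof of Lemma \ref{lem-reduce}}\label{app-reduce}

We may assume $\delta\le1$. Put $\tau=\sqrt{\varepsilon d}$, so $t^2\tau=\delta^2\sqrt\ell$. We use Moln\'ar's device \cite{Mol} of writing a small projection as a combination of larger ones. If $\Z_0,\dots,\Z_t$ are orthogonal $\ell$-dimensional subspaces and $\X_j=\bigoplus_{i\ne j}\Z_i$, then
\begin{equation}\label{molnar}
P_{\Z_0}=\frac1t\sum_{j=0}^tP_{\X_j}-P_{\X_0}.
\end{equation}
After collecting terms, the absolute values of the coefficients sum to at most two.

For each $\Z_0$, choose the auxiliary subspaces measurably. Define $B(\Z_0)$ by replacing $P_{\X_j}$ with $F(\X_j)$ in \eqref{molnar}. Then $\|B(\Z)\|\le2$ and
\begin{equation}\label{gram}
|\tr(B(\Z)B(\Z'))-\aff^2(\Z,\Z')|\le4\varepsilon d .
\end{equation}
By \eqref{relation}, changing the auxiliary subspaces moves $B(\Z)$ by at most $4\tau$ in Frobenius norm.

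Suppose $\Z\perp\Z'$. Since $N\ge2(t+1)\ell$, all their auxiliary subspaces can be chosen mutually orthogonal. Orthogonal $d$-dimensional subspaces satisfy $\|F(\X)F(\X')\|_F\le\tau$. Hence $\|B(\Z)B(\Z')\|_F\le C\tau$.

Now take an orthogonal decomposition $\X=\Z_1\oplus\dots\oplus\Z_t$, and write $B_i=B(\Z_i)$. By \eqref{relation}, $\|F(\X)-\sum_iB_i\|_F\le3t\tau$. Expanding $F(\X)^2=F(\X)$ gives
$$\Big\|\sum_i(B_i^2-B_i)\Big\|_F\le Ct^2\tau .$$
Apply this to $\X_0,\dots,\X_t$ and combine with the coefficients in \eqref{molnar}. We get $\|B(\Z)^2-B(\Z)\|_F\le C\delta^2\sqrt\ell$ for every $\Z$.

Thus $B(\Z)$ is within $C\delta^2\sqrt\ell$ of an orthogonal projection. By \eqref{gram}, the rank of that projection differs from $\ell$ by at most $C\delta^2\ell$. Let $h(\Z)$ be spanned by $\ell$ leading eigenvectors of $B(\Z)$, chosen measurably. Then $\|P_{h(\Z)}-B(\Z)\|_F\le C\delta\sqrt\ell$, and \eqref{gram} shows that $h$ is a $C\delta$-symmetry.

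The same estimates give $\|(I-F(\X))B_i\|_F\le Ct^2\tau$. Therefore $\|(I-F(\X))P_{h(\Z_i)}\|_F\le C\delta\sqrt\ell$. For any isometry $U$,
$$D^2(f(\X),U\X)=\sum_i\|(I-F(\X))P_{U\Z_i}\|_F^2\le C\delta^2d+4\sum_iD^2(h(\Z_i),U\Z_i).$$
Rotate the decomposition uniformly at random. Then $\X$ and each $\Z_i$ are uniform, and taking expectations proves the lemma. \qed

\end{document}
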